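# Three Messages per Node: The Threshold for Implicit Leader Election in Anonymous Synchronous Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many messages a single node must handle, counting both those sent and those received, in randomized implicit leader election. The network is a synchronous anonymous complete graph on $n$ nodes, with unknown port numbering and simultaneous start. Emek, Kutten, Rafael and Taubenfeld recently showed that 22 messages per node suffice for error $O(1/n)$.

We prove that with two messages per node the success probability is at most $1/e+o(1)$, which is attainable without communication. Three messages suffice for error $n^{-\gamma}$ for every fixed $\gamma<1/2$, and five suffice for error $1/n$.

Three messages are necessarily slow. For fixed $1/5\le\gamma<1/2$, the optimal number of rounds at error $n^{-\gamma}$ is $n^{(1+\gamma)/3\pm o(1)}$, and even a sufficiently small constant error requires $n^{1/6}/\log^4 n$ rounds. With four messages per node, any constant error is achievable in $O(\log n)$ rounds.

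## 1 Introduction

In implicit leader election, exactly one node must finish as the leader, and the others need not learn which one it is. Kutten et al. [2] solved this problem on complete networks with $O(\sqrt n\log^{3/2}n)$ messages, but a few nodes handle about $\sqrt{n\log n}$ messages each. Emek, Kutten, Rafael and Taubenfeld [1] showed that the number of messages sent and received by each node, which we call its *load*, can be constant. Their analysis gives load 22 for random walks and 34 for binary trees. They retain the much slower walk algorithm partly because its constant is smaller.

This suggests a question that asymptotic notation hides:

> What is the smallest load at which a leader can be elected, and must that load be paid for in time?

For vanishing error, the smallest load is three, and it does cost time. At small constant error, allowing a fourth message reduces the running time from polynomial to logarithmic. Table 1 gives the bounds, all in the model of Section 2.

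**Table 1.** Load, error and time. The exponent $\gamma$ is fixed.

| Load | Error | Rounds | Reference |
|---|---|---|---|
| 22 | $O(1/n)$ | $O(\sqrt{n\log n})$ | [1] |
| 34 | $O(1/n)$ | $O(\log n)$ | [1] |
| 2 | at least $1-1/e-o(1)$ | any number | Theorem 9 |
| 3 | $n^{-\gamma}$, $0<\gamma<1/2$ | at most $n^{(1+\gamma)/3+o(1)}$ | Corollary 5 |
| 3 | $n^{-\gamma}$, $1/5\le\gamma<1/2$ | at least $n^{(1+\gamma)/3}/\log^4n$ | Theorem 10 |
| 3 | small constant | at least $n^{1/6}/\log^4n$ | Theorem 10 |
| 4 | any positive constant | $O(\log n)$ | Theorem 7 |
| 5 | $1/n$ | at most $n^{2/5+o(1)}$ | Corollary 5 |

A node cannot refuse a message, and a sender cannot tell where an unused port leads. Competitors detect each other by reaching a common node, so the meetings on which election depends are also what overloads nodes. Our three-message algorithm never reports a meeting: a walk that meets an earlier one stops, and the right to lead passes to the far end of a surviving walk. Its total message count is sublinear, though larger than that of [1]. The four-message algorithm collects many meeting tests in parallel, using silence on alternate levels of a tree.

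The lower bounds allow messages of any length, any total number of messages, and any use of silence. For load two, we compare the algorithm with its own behavior on much larger networks. For load three, we show that a fast election depends on few nodes. Reimer's inequality then forces two elections to occur together with constant probability.

Section 2 defines the model. Sections 3 and 4 present the algorithms, and Sections 5 and 6 the lower bounds. Section 7 reviews related work, and Section 8 lists open questions. The main technical lemma is proved in Appendix A.

## 2 Model and Preliminaries

**Communication model.** The network is the complete graph on a set $V$ of $n$ anonymous nodes. The nodes know $n$, have private coins, and start together. Each synchronous round has a send step followed by a receive step. Nodes do not know where their ports lead. The port numbering is arbitrary and is fixed before the coins are tossed.

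For each $n$, an algorithm has a finite bound on its rounds and coin tosses. An algorithm that terminates almost surely can be truncated to this form at an arbitrarily small cost in error. Our algorithms obey the CONGEST bound of $O(\log n)$ bits per edge per round. If several of their messages share an edge and a round, these are bundled for transmission but counted separately.

**Load and error.** An execution is a *$k$-election* if it has exactly one leader and every node has load at most $k$. The *error at load $k$* is the probability that the execution is not a $k$-election, maximized over port numberings.

**Fresh messages.** In our algorithms, a few nodes begin as candidates. A node is *used* if it is a candidate or has received a message. A message is *fresh* if its receiver was unused before the current round and receives no other message in that round. The receiver can check this locally.

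**Normal form for lower bounds.** We choose the port numbering uniformly at random, as in [2]. A *probe* is a message on an edge that carried no message in earlier rounds. Its destination is uniform among the *admissible* nodes: those other than the sender, its partners from earlier rounds, and the destinations of its preceding probes in this round.

The numerical values of the ports can be simulated by private coins. We therefore assume that a node only distinguishes the edges it has used, and that simultaneous incoming probes are presented in random order. In this form, the algorithm designed for $n$ nodes can also be run on any larger complete graph.

At load $k$, we let a node halt when its load exceeds $k$, or when its planned transmissions would make it exceed $k$. This changes no $k$-election. Each probe then has at most $k$ inadmissible destinations.

**Lemma 1 (Few Probes).** *Let $k\le3$, and let $m=\omega(n^{3/4})$ satisfy $m=o(n)$.*

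1. *The probability of a $k$-election with at least $m$ probes is $o(1)$.*
2. *Let $p$ be the probability that a node which receives nothing sends a message or becomes a leader. If $p>8m/n$, the probability of a $k$-election is $o(1)$.*

*Proof.* Generate destinations by rejection sampling from independent uniform nodes $Y_1,Y_2,\ldots$. A rejection occurs during the first $m$ probes with probability at most $3m/n$. By the standard second-moment estimate for balls in bins, some node appears four times among $Y_1,\ldots,Y_m$ with probability $1-o(1)$. This proves the first claim.

If $p>8m/n$, then with probability $1-o(1)$ at least $4m$ nodes have coins that make them send or lead when undisturbed. In a $k$-election, all but at most one of them are endpoints of probes. There are then at least $m$ probes, and the first claim applies. ∎

## 3 Leader Election with Three Messages per Node

### 3.1 An Informal Description

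Competitors act in random time slots. Each sends out a short walk, called a *scout*, which is discarded if it reaches a used node. A surviving scout triggers many further walks, called *markers*. These use so many nodes that later scouts fail.

A node on a walk handles two messages, so it can absorb one more. Only the nodes that launch walks handle three, and they are few enough to be unlikely to be hit again. Competitors that pick the same slot may both survive. We resolve such ties by repeating the procedure with shorter scouts, which are unlikely to meet the old marks.

### 3.2 The Algorithm

Fix $\varepsilon>0$ and let $1/3\le\tau\le1/2-\varepsilon$. Set
$$
g=\lceil\ln^2n\rceil,\qquad J=\lceil\ln^{2/3}n\rceil,\qquad Q=2^J,
$$
$$
L_j=\lceil n^\tau\rceil g^{5(J+1-j)}\quad(j\le J+1),\qquad
B_j=\left\lceil\frac{gn}{L_jL_{j+1}}\right\rceil\quad(j\le J).
$$
Then $Q=n^{o(1)}$, $L_j=n^{\tau+o(1)}$ and $B_j=n^{1-2\tau+o(1)}$. All estimates in this section are uniform in $\tau$.

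A token *hops* by being sent to a uniformly random neighbor. Scouts and markers are discarded after a hop that is not fresh. The other tokens, *carriers* and *heirs*, survive such hops.

> **Algorithm 1.** Each node becomes a candidate with probability $g/n$, and each candidate creates a carrier.
>
> There are $J$ stages. Stage $j$ has $Q$ slots, each consisting of $g$ windows of $1+L_j+B_j+L_{j+1}$ rounds. Every carrier picks a uniformly random slot. In each window of that slot:
>
> 1. The carrier hops once. If the hop is fresh, its receiver launches a scout.
> 2. The scout attempts $L_j$ hops. If all are fresh, it becomes an heir.
> 3. The heir makes $B_j$ hops. After each fresh hop, the receiver launches a marker, which attempts $L_{j+1}$ hops.
>
> At the end of the stage, the carriers are discarded and the heirs become the new carriers. After stage $J$, a node is a leader exactly when it holds a carrier.

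A message needs to contain only the type of its token, since the round number determines the rest.

### 3.3 Correctness and Complexity Analysis

**Lemma 2 (One Stage).** *Suppose that each of stages $1,\ldots,j$ begins with between $1$ and $2g$ carriers. Then these stages use $O(g^3n/L_j)$ hops. Given the earlier stages and the slot choices of stage $j$, with probability $1-n^{-\omega(1)}$ the number of heirs in stage $j$ is at least one and at most the number of carriers in the earliest chosen slot.*

*Proof.* Stage $i$ uses at most
$$
2g^2\bigl(1+L_i+B_i(1+L_{i+1})\bigr)=O(g^3n/L_i)
$$
hops. These bounds grow geometrically with $i$, which proves the first claim.

Expose the hops one at a time. A hop is a *repeat* if it lands on a candidate or on the destination of a previously exposed hop. In any round, the number of hops that are not fresh is at most twice the number of repeats.

Until stage $j$ produces an heir, only $O(n/(g^2L_j)+g^2L_j)$ nodes are used. Steps 1 and 2 of a window make $O(gL_j)$ hops. They therefore contain a repeat with conditional probability
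$$
O(1/g+g^3L_j^2/n)\le1/2.
$$
So the earliest chosen slot produces an heir with probability at least $1-2^{-g}$.

Consider the first window that produces heirs. It produces at most one per carrier. Its step 3 makes $O(gB_jL_{j+1})$ hops, each a repeat with conditional probability $O(g^3/L_j)$. The product of these bounds is $O(B_j/g)$. By a Chernoff bound, there are at most $B_j/4$ repeats with probability $1-n^{-\omega(1)}$. At least $B_j/2$ markers then complete their walks, using at least $gn/(2L_j)$ distinct nodes.

Each hop of a later scout in this stage is thus fresh with conditional probability at most $1-g/(3L_j)$. The scout survives with probability at most $e^{-g/3}$. A union bound over at most $2g^2$ scouts finishes the proof. ∎

**Theorem 3 (Safety and Liveness).** *Algorithm 1 elects exactly one leader with probability $1-n^{-\omega(1)}$.*

*Proof.* With probability $1-n^{-\omega(1)}$, there are between $1$ and $2g$ candidates and the conclusion of Lemma 2 holds in every stage. The number of carriers then stays positive and never increases. It becomes one in any stage whose slot choices are distinct. A tie in every stage has probability at most $(2g^2/Q)^J=n^{-\omega(1)}$. ∎

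**Theorem 4 (Complexity Bounds).** *For $1/3\le\tau\le1/2-\varepsilon$, Algorithm 1 runs for $n^{\tau+o(1)}$ rounds and, with probability $1-n^{-\omega(1)}$, sends at most $n^{1-\tau+o(1)}$ messages. For every fixed $k\ge3$, its error at load $k$ is at most $n^{1-k\tau+o(1)}$.*

*Proof.* The time bound follows from $1-2\tau\le\tau$. For the other bounds, stop the execution if a stage begins with no carriers or more than $2g$ carriers. This has probability $n^{-\omega(1)}$. The stopped execution makes at most $M=n^{1-\tau+o(1)}$ hops, of which at most $D=n^{1-2\tau+o(1)}$ are made by carriers and heirs.

Suppose that a node receives $a$ carriers or heirs and $b$ scouts or markers. It forwards each of the former at most once. It sends at most one other message, caused either by its candidacy or by its only fresh arrival. Its load is therefore at most $2a+b+1$.

If the load exceeds $k$, there are $a_0\le a$ and $b_0\le b$ with $2a_0+b_0\in\{k,k+1\}$. Each hop reaches a given node with conditional probability at most $1/(n-1)$. The probability of this many arrivals at that node is at most
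$$
\left(\frac D{n-1}\right)^{a_0}\left(\frac M{n-1}\right)^{b_0}\le n^{-k\tau+o(1)}.
$$
Sum over the nodes and the $O(k)$ choices of $(a_0,b_0)$, and apply Theorem 3. ∎

Choosing $\tau$ above $(1+\gamma)/3$, or above $2/5$, by a sufficiently slowly vanishing amount gives the following.

**Corollary 5.** *For fixed $0<\gamma<1/2$, error $n^{-\gamma}$ at load 3 is achievable in $n^{(1+\gamma)/3+o(1)}$ rounds. Error $1/n$ at load 5 is achievable in $n^{2/5+o(1)}$ rounds.*

## 4 Logarithmic Time with Four Messages per Node

### 4.1 An Informal Description

We replace the scout by a tree. A branching node spends three messages on building the tree, so it cannot both receive and send a report. Instead, each node reports exactly when it hears nothing from its children. We keep each tree small enough that two children of one node are unlikely to report together, and test several trees in sequence.

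### 4.2 The Algorithm

Let $r$ be an integer with $2\le r\le n^{1/20}$. Choose powers of two $S=\Theta(r^3\sqrt n)$ and $B=2^h=\Theta(\sqrt n/r^8)$.

Let $\Gamma$ be the following rooted tree, whose vertices we call *positions*. All leaves have height $0$, and the root has height $H=2r^2+2h+2$. Positions at heights $2r^2+2i$, for $1\le i\le h$, are *forks* and have two children. All other internal positions have one child. Thus $\Gamma$ has $\Theta(Br^2)$ positions, fewer than $B$ forks, and at least $Br^2$ non-root positions of even height.

An *invitation* is a message to a uniformly random neighbor that offers it a role. It is accepted if it is fresh and is otherwise refused, without a reply.

> **Algorithm 2.** Each node becomes a candidate with probability $r/n$. Each candidate picks one of $r^3$ slots uniformly. In that slot it becomes the root of the first of $r^4$ consecutive tests. A test proceeds as follows.
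>
> 1. A copy of $\Gamma$ grows downward, one level per round. The holder of a position sends an invitation for each child.
> 2. Heights $0,\ldots,H-1$ act in successive rounds. The holder of a position sends a *pulse* to its parent exactly when it has received no pulse.
> 3. If the root has received no pulse, it invites a root for the next test. After the last test, it invites a leader instead.
>
> A node that accepts the last invitation becomes a leader. In the same slot, it grows a complete binary *marking tree* with $S$ leaves by further invitations.

### 4.3 Correctness and Complexity Analysis

**Lemma 6 (Pulses).** *The root of a test receives a pulse exactly when a position of even height is refused. A fork receives two pulses only if two positions are refused.*

*Proof.* Call an accepted position *affected* if a refused position of even height lies below it. We claim that an accepted position of odd height pulses exactly when it is affected, and that one of even height receives a pulse exactly when it is affected.

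This follows by induction on height. A position of odd height has one child, which is silent exactly when it is refused or affected. A position of even height hears exactly from its accepted, affected children. Both assertions follow. ∎

**Theorem 7 (Four Messages).** *For $2\le r\le n^{1/20}$, Algorithm 2 runs for $O(r^7(r^2+\log n))$ rounds. With probability $1-O(1/r)$, its execution is a 4-election with $O(r^3\sqrt n)$ messages.*

*Proof.* A slot takes $r^4(2H+1)+\log_2S$ rounds, which gives the time bound. With probability $1-O(1/r)$, there are between $1$ and $2r$ candidates and their slots are distinct. Condition on this, and stop the execution if a second leader appears.

*Liveness.* There are $O(r^5|\Gamma|)=O(\sqrt n/r)$ invitations outside the marking tree. With probability $1-O(1/r)$, they have distinct destinations and avoid the candidates. The first candidate then produces a leader.

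*Safety.* There are $O(S)$ invitations in total. Each leaf of the marking tree is missing with probability $O(S\log S/n)$. By Markov's inequality, at least $S/2$ nodes are used after marking, except with probability $O(1/r)$.

For a later test, sample the locations of all positions as if every invitation were accepted. Call a non-root position *spoiled* if its location was used before the test or is shared with another position. Every refused position is spoiled. If exactly one position is spoiled, it is refused. Given the past, at least two positions are spoiled with probability
$$
O\bigl((|\Gamma|S/n)^2+|\Gamma|^2/n\bigr)=O(r^{-6}).
$$
Hence, with probability $1-O(1/r)$, this happens in none of the at most $2r^5$ tests.

Each later test has a spoiled position of even height with conditional probability at least
$$
1-\left(1-\frac{S/2-1}{n}\right)^{Br^2}=\Omega(r^{-3}).
$$
The probability that some later candidate avoids this in all its tests is at most $2re^{-\Omega(r)}=O(1/r)$. Outside these events, Lemma 6 shows that there is no second leader.

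*Load.* When no test has two refusals, the role of a fork costs four messages, that of a candidate at most two, and every other role at most three. All remaining load comes from refused invitations.

Some node receives three invitations with probability $O(S^3/n^2)=O(1/r)$. Outside this event, every node other than a fork has load at most four. A fork can receive a second invitation only from the marking tree, and only if it belongs to the first candidate. This has probability $O(Sr^4B/n)=O(1/r)$.

Finally, there are no more pulses than invitations, so the total number of messages is $O(S)$. ∎

## 5 Two Messages per Node Do Not Help

If every node silently becomes a leader with probability $1/n$, the success probability tends to $1/e$. We show that load two gives no asymptotic improvement.

Fix an algorithm in normal form with $k=2$, and take $m=n^{4/5}$. By Lemma 1, we may assume that $p\le8m/n=o(1)$.

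A *tree record* on a set $X$ specifies the coins of its nodes, the destinations of their probes, and the presentation order of simultaneous arrivals. We require that, when $X$ runs in isolation with these choices, all messages stay in $X$, all loads are at most two, and there are exactly $|X|-1$ probes, forming a spanning tree. The *weight* of the record is the probability of its coins and presentation orders.

For $i\in\{0,1\}$, let $f_i(s)$ be the total weight of the tree records with exactly $i$ leaders on a fixed set of size $s$. Define
$$
F_i(z)=\sum_{s=1}^n f_i(s)\frac{z^s}{s!},\qquad F=F_0+F_1.
$$
Since $f_0(1)=1-p>0$, there is a unique $\zeta>0$ with $\zeta F'(\zeta)=1$.

**Lemma 8 (Comparison with Larger Networks).** *We have $F(\zeta)\le1+\ln\zeta$ and $\zeta\ge1-o(1)$.*

*Proof.* Keep the algorithm fixed and run it on $N\ge n$ nodes. Consider a partition of these nodes into $c$ parts, with a record counted by $F$ on each part. This describes an execution with $N-c$ probes, and each probe has its prescribed destination with probability at least $1/N$. Different choices describe disjoint events. The exponential formula therefore gives
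$$
1\ge\frac{N!}{N^N}[z^N]e^{NF(z)}
=\frac{N!}{N^N}\,\frac{e^{NF(\zeta)}}{\zeta^N}\,\Pr[Y_1+\cdots+Y_N=N].
$$
Here the $Y_i$ are independent with probability generating function $e^{F(\zeta z)-F(\zeta)}$. They have mean one and finite variance, and they take both values $0$ and $1$ with positive probability. By the local limit theorem, the last probability is $\Theta(N^{-1/2})$ as $N\to\infty$ with $n$ fixed. Taking $N$th roots proves the first claim.

It follows that $(1-p)\zeta\le1+\ln\zeta$. If $\zeta<1$, then $\zeta-1-\ln\zeta\le p=o(1)$, which proves the second claim. ∎

**Theorem 9 (Two Messages).** *Every algorithm has error at least $1-1/e-o(1)$ at load 2, whatever its running time and message size.*

*Proof.* Expose the probes one at a time. While the multigraph of probes has maximum degree two, a new probe can close a cycle without creating degree three only by reaching the other end of its sender's path. This has probability at most $1/(n-2)$. Together with Lemma 1, this shows that we lose only $o(1)$ by counting just the 2-elections whose probes form a forest with fewer than $m$ edges.

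Such an execution consists of one tree record with a leader and any number without. Each prescribed destination has probability at most $1/(n-2)$, and $(1-2/n)^{-m}=1+o(1)$. The total probability is thus at most
$$
(1+o(1))\frac{n!}{n^n}[z^n]\,nF_1(z)e^{nF_0(z)}. \tag{1}
$$

Put $q=1-p$ and write $nF_1(z)e^{nF_0(z)}=P(z)e^{nqz}$. The series $P$ has nonnegative coefficients, so
$$
[z^n]P(z)e^{nqz}
\le\frac{P(\zeta)}{\zeta^n}\max_i\frac{(nq\zeta)^i}{i!}
=(1+o(1))\frac{P(\zeta)e^{nq\zeta}}{\zeta^n\sqrt{2\pi nq\zeta}}.
$$
Let $\lambda=nF_1(\zeta)$. By Stirling's formula and Lemma 8, expression (1) is at most
$$
\frac{1+o(1)}{\sqrt{q\zeta}}\;e^{n(F(\zeta)-1-\ln\zeta)}\;\lambda e^{-\lambda}\le\frac1e+o(1).\qquad∎
$$

## 6 Three Messages per Node Require Polynomial Time

**Theorem 10 (Time Lower Bound).** *There is a constant $\delta_0>0$ such that, for all sufficiently large $n$ and all $n^{-1/2}\le\delta\le\delta_0$, every algorithm with error at most $\delta$ at load 3 has worst-case running time*
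$$
T\ge\frac1{\log^4n}\min\left\{(n/\delta)^{1/3},\ n^{1/6}\delta^{-7/6}\right\}.
$$

The first term is the minimum when $\delta\le n^{-1/5}$. For $\delta=n^{-\gamma}$ with $1/5\le\gamma<1/2$, it matches Corollary 5 up to a factor $n^{o(1)}$.

Suppose that the theorem is false. There is then a sequence of counterexamples with $n\to\infty$ and $\delta\to0$. All asymptotics here and in Appendix A refer to this sequence. Set
$$
K=\min\{\delta^{-1/5},\log n\},\qquad R=K(\delta n^2)^{1/3},\qquad m=\sqrt K\,n^{3/4},
$$
$$
\mu=R\sqrt{\delta/n},\qquad w=C\bigl(KR^2/n+T(K\mu+\log n)\bigr),
$$
where $C$ is a sufficiently large absolute constant. Then $K\to\infty$, $T\le\sqrt n$ and $K\sqrt n\le R\le n^{2/3}$. The assumed bound on $T$ gives $Rw/n=O(K^4\delta+1/\log n)$. Hence
$$
Rw/n\to0,\qquad w^2/n\to0,\qquad wm^2/n^2\to0. \tag{2}
$$

### 6.1 Certificates

A node is *idle* if its load is zero. If a node that is idle at the start of a round sends messages, the first is its *opening probe*. All other probes are *follow-ups*. A message sent by $u$ in round $t$ gets a *stamp* $(t,i,u)$. Here $i=0$ for an opening probe, and $i=1,2,3$ numbers the other messages of $u$ in that round. Stamps are ordered lexicographically, using node names that appear only in the analysis. An *overload* is a load above three.

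Let $h_t$ be the probability that a node idle at the start of round $t$ sends in that round, and define $a_t$ by $(1-a_t)^{n-1}=1-h_t$. Lemma 1 gives $\prod_t(1-h_t)\ge1-8m/n$, so
$$
\sum_ta_t=O(m/n^2). \tag{3}
$$

We generate the execution from three kinds of independent variables. An *outcome* is a choice of values for all of them.

- **Bits.** For $u\ne v$, the bit $\xi_{u,v,t}$ equals one with probability $a_t$. An idle node $u$ sends in round $t$ exactly when some $\xi_{u,v,t}$ equals one.
- **Orderings.** Each stamp $\theta=(t,i,u)$ has a uniformly random ordering $d_\theta$ of $V$. An opening probe goes to the first $v$ in this ordering with $\xi_{u,v,t}=1$. A follow-up goes to the first admissible node.
- **Seeds.** The seed of $u$ supplies its presentation orders and its coins. For each round $t$, it contains one sample of coins conditioned on first sending in round $t$ when undisturbed, and one conditioned on silence through round $t$. The node uses the appropriate sample when it ceases to be idle, or at the end if it stays idle.

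These variables produce the correct distribution of executions, and the construction is invariant under renaming the nodes.

A *certificate* for a node $v$ consists of a set $W\ni v$ with $|W|\le w$ and a partial assignment $\alpha$ with the following properties.

1. It assigns exactly the seeds of $W$, the bits with an endpoint in $W$, and some of the orderings $d_{(t,i,u)}$ with $u\in W$. Bits with exactly one endpoint in $W$ are assigned zero.
2. In every outcome that extends $\alpha$ and has no overload, either $v$ is elected or there is an *intrusion*: a follow-up that lands in $W$ and whose ordering is not assigned by $\alpha$.

**Lemma 11 (Small Certificates).** *With probability $1-o(1)$, the outcome extends a certificate.*

The proof appears in Appendix A.

### 6.2 From One Certificate to Two Leaders

For $X,Y\subseteq\{0,1\}^I$, let $X\square Y$ be the set of points at which two disjoint sets of coordinates force membership in $X$ and in $Y$, respectively. Let $\overline Y$ be the set of bitwise complements of the points of $Y$. Reimer [3] proved that
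$$
|X\square Y|\le|X\cap\overline Y|.
$$
This formulation is Proposition 1.3 of [5]. The next lemma is a form of the dual inequality of Kahn, Saks and Smyth [4], and we include its short derivation. Two partial assignments are *compatible* if they agree wherever both are defined.

**Lemma 12 (Dual Reimer Inequality).** *Let $x,y$ be independent samples from a finite product probability space. For $i=1,2$, let $A_i$ be the event of extending a member of a family $\mathcal A_i$ of partial assignments. Then*
$$
\Pr[A_1\cap A_2]\ge\Pr[\,x\text{ and }y\text{ extend compatible members of }\mathcal A_1\text{ and }\mathcal A_2\text{, respectively}\,].
$$

*Proof.* Let $I$ index the variables. For $\sigma\in\{0,1\}^I$, let $z^\sigma$ copy $x$ where $\sigma$ is zero and $y$ elsewhere. For uniform $\sigma$, the pair $(z^\sigma,z^{\bar\sigma})$ is distributed as $(x,y)$.

Fix $x,y$, and put $X=\{\sigma:z^\sigma\in A_1\}$ and $Y=\{\sigma:z^{\bar\sigma}\in A_2\}$. Compatible assignments extended by $z^\sigma$ and $z^{\bar\sigma}$ share no coordinate at which $x$ and $y$ differ. They therefore show that $\sigma\in X\square Y$. Also, $X\cap\overline Y=\{\sigma:z^\sigma\in A_1\cap A_2\}$. Apply Reimer's inequality and average over $x,y$. ∎

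*Proof of Theorem 10.* Split $V$ into nearly equal halves $V_1,V_2$. Let $A_i$ be the event that the outcome extends a certificate for a node of $V_i$.

Given an outcome, choose uniformly among the certificates that it extends, if there are any. By symmetry, the certified node is uniform, and each node belongs to $W$ with probability at most $w/n$. For two independent outcomes, the chosen sets thus intersect with probability at most $w^2/n$. Certificates with disjoint sets are compatible. Lemmas 11 and 12, with (2), give
$$
\Pr[A_1\cap A_2]\ge1/4-o(1). \tag{4}
$$

Now fix an order on the certificates for nodes of $V_i$, and let $\alpha$ be the first one extended by the outcome. For each stamp $\theta$, let $\alpha_\theta$ be the first one extended by the outcome among those that do not assign $d_\theta$. If the message with stamp $\theta$ intrudes on $\alpha$, then $\alpha=\alpha_\theta$.

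The variables other than $d_\theta$ determine $\alpha_\theta$. They also determine whether $\theta$ carries one of the first $R$ follow-ups, and which destinations are admissible for it. Given these variables, such a follow-up lands in the set of $\alpha_\theta$ with probability at most $w/(n-3)$. Summing over $\theta$, one of the first $R$ follow-ups intrudes on $\alpha$ with probability at most $Rw/(n-3)=o(1)$.

By Lemma 13 in the appendix, with probability $1-o(1)$ there is no overload and there are at most $R$ follow-ups. So, outside an event of probability $o(1)$, the event $A_i$ implies that a node of $V_i$ is elected. By (4), there are at least two leaders with probability at least $1/4-o(1)$. This contradicts $\delta\to0$. ∎

## 7 Related Work

The closest work is that of Emek, Kutten, Rafael and Taubenfeld [1]. They obtain load $12\ell+10$ in $O(\log_\ell n)$ rounds using $\ell$-ary trees, and load 22 using walks. We use their ideas of spreading a candidate's contacts along walks and trees, and of reading a missing message at a known round as information. Their algorithms return a confirmation to the candidate, whereas ours pass the right to lead forward. We know of no earlier work that determines the minimum load or separates two constant loads in time.

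Kutten et al. [2] used the birthday paradox for sublinear leader election, an idea related to probabilistic quorum systems [6]. They proved that success probability $1/e+\Omega(1)$ requires $\Omega(\sqrt n)$ messages in total. The total in Theorem 7 is therefore asymptotically optimal for small constant error. Their lower bound does not imply Theorem 9, because an execution of load two can contain far more than $\sqrt n$ messages.

Further bounds on time and total messages appear in [7] for complete networks and in [8] for well-connected graphs. Staggering candidates in time to save messages goes back at least to Frederickson and Lynch [9]. Energy complexity, studied for example in [10], counts awake rounds. It differs from load, which does not charge for listening.

Section 5 uses standard generating-function methods [11]. Section 6.2 follows the strategy by which Kahn, Saks and Smyth [4] proved Rudich's conjecture on formulas that usually have exactly one satisfied term. The additional work here is to find small certificates and to handle the fact that outside messages can invalidate them.

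## 8 Discussion

**The third and fourth messages.** A third message lets a process branch, so one surviving token can mark enough nodes to stop its competitors. A fourth lets a branching node take part in collecting answers, so the search for those marks can also run in parallel.

**Open questions.**

- *Larger errors at load three.* Our bounds do not match for error $n^{-\gamma}$ with $\gamma<1/5$. For small constant error, the optimal time lies between $n^{1/6}/\log^4n$ and $n^{1/3+o(1)}$.
- *Error $1/n$.* This is the error required by the convention of [1]. Our results show that the least load for it is three, four or five, but do not decide which.
- *Small errors at load four.* Can load four achieve polynomially small error in polylogarithmic time?

## Appendix A. Proof of Lemma 11

We first bound the number of meetings in a typical execution. We then trace the leader's decision backward and show that it depends on few nodes.

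### A.1 Typical Executions

List the messages in stamp order, and call the $j$th one *step $j$*. Each round thus begins with its opening probes. Append a dummy step, with no message, after round $T$. From now on, loads are counted step by step.

Two nodes are *linked* once a message has passed between them. *Components* are those of the graph of linked pairs. A node is *full* if its load is three. The sender of a follow-up has load at least two after sending it, so a node sends at most two follow-ups.

When a node reaches load two, its *deadline* is the stamp of the next message it would send if it received nothing more, or $\infty$ if there is none. In an execution without overload, it sends nothing further before its deadline and is full once the deadline has passed.

Join $u$ and $v$ if some bit $\xi_{u,v,t}$ or $\xi_{v,u,t}$ equals one, and call the components of this auxiliary graph *blocks*. A component of linked nodes is *small* if none of its nodes has sent or received a follow-up, or sends one in the current round. A small component lies in a block.

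A *collision* is a follow-up that lands on a node of load two in a component that is not small. Every other probe has a *base* and an *attached component*, both taken just before the step:

| Probe | Base | Attached component |
|---|---|---|
| Opening probe | receiver | component of the sender |
| Follow-up that is not a collision | sender | component of the receiver |

The attached component of an opening probe consists of nodes that were idle at the start of the round, joined by opening probes directed toward the sender. It therefore lies in the block of the base and contains no endpoint of an earlier follow-up.

Let $Z$ be the union of those attached components of follow-ups that are not small. Put $s^*=\lceil\sqrt{\delta n}\rceil$. Let $j^*$ be the first step after which at least $s^*$ nodes are full, or the dummy step if there is none.

**Lemma 13 (Typical Executions).** *With probability $1-o(1)$, all of the following hold.*

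- **(a)** *The execution is a 3-election with fewer than $m$ probes, no two probes cross on one edge, and every block has at most five nodes.*
- **(b)** *There are at most $R$ follow-ups.*
- **(c)** *We have $|Z|\le KR^2/n$, and no attached component contains an endpoint of an earlier collision.*
- **(d)** *At most $K\mu$ collisions occur after step $j^*$.*
- **(e)** *Only $O(\mu+\log n)$ collisions have an endpoint whose deadline is no later than step $j^*$.*

*Proof.* Expose all seeds first. In each round, expose which idle nodes send, and then expose the destinations in stamp order. Each probe is conditionally uniform over at least $n-3$ nodes.

**(a)** Lemma 1 bounds the number of probes. A crossing among the first $m$ probes, before any overload, has probability $O(m/n)$. By (3), the expected number of six-node trees in the auxiliary graph is $O(n^6(m/n^2)^5)=o(1)$.

**(b)** Let $s_i$ be the number of full nodes just before the $i$th follow-up. If there has been no overload, this follow-up causes the first one with conditional probability at least $(s_i-3)^+/n$. Summing over the follow-ups not preceded by an overload gives
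$$
\mathbb E\sum_i(s_i-3)^+\le\delta n. \tag{5}
$$

Put $\rho=\lfloor R/3\rfloor$. The first $\rho$ follow-ups have at least $\rho/2$ distinct senders, all of load at least two. Each of the next $\rho$ lands on one of them with probability at least $(\rho/2-3)/n$. Since $\rho^2/n\to\infty$, a Chernoff bound applies. Except with probability $o(1)$, if all these follow-ups are sent without overload, at least $\rho^2/(3n)$ nodes are then full. Another $\rho$ follow-ups would add $\Omega(K^3\delta n)$ to the sum in (5). By Markov's inequality, this has probability $O(K^{-3})$.

For the remaining claims, stop the exposure at an overload, at a crossing, or when opening probes connect six nodes. Also stop at the start of a round that would bring the number of follow-ups above $R$. By (a) and (b), stopping has probability $o(1)$. Before stopping, the components that are not small contain at most $10R$ nodes in total. In particular, each follow-up is a collision with conditional probability $O(R/n)$.

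**(c)** A component with $b\ge1$ full nodes has at most $b$ nodes of degree three, and hence at most $b+2\le3b$ nodes of load at most one. By (5), the expected number of follow-ups landing on such nodes is $O(\delta+R/n)=o(1)$.

We may thus assume that the components contributing to $Z$ contain no full node when they are attached. They then contain no endpoint of an earlier collision, because the receiver of a collision is full. The other attached components contain no endpoint of an earlier follow-up at all.

A component without full nodes has at most two nodes of load at most one. Each follow-up therefore adds, in expectation, at most $20R/(n-3)$ nodes from such components to $Z$. Markov's inequality gives the bound on $|Z|$.

**(d)** By (5), the expected number of follow-ups after step $j^*$ is at most $\delta n/(s^*-3)=O(\sqrt{\delta n})$. The expected number of collisions among them is $O(\mu)$. Apply Markov's inequality.

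**(e)** Fix a stamp $\theta$, possibly that of the dummy step. Call a node *due* once it has reached load two with deadline at most $\theta$. In the absence of a crossing, whether a follow-up makes its sender due is determined before its destination is exposed.

Count the collisions with a due endpoint for as long as at most $s^*+1$ nodes are due, including the current sender if it becomes due. Considering receivers and senders separately, the sum of the conditional probabilities of these collisions is at most
$$
\frac{R(s^*+1)}{n-3}+\frac{2(s^*+1)\cdot10R}{n-3}=O(\mu).
$$
The count $X$ therefore satisfies $\mathbb E\,2^X\le e^{O(\mu)}$. Thus $X=O(\mu+\log n)$ with probability at least $1-n^{-3}$. Take a union bound over the at most $4nT+1$ stamps.

Now let $\theta$ be the stamp of step $j^*$. Every due node is full after that step, and at most $s^*+1$ nodes are then full. So the restriction on the count never takes effect. ∎

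### A.2 The Nodes on Which the Leader Depends

Fix an outcome $x$ satisfying Lemma 13, and let $v$ be its leader. Let $e(u)$ be the step at which $u$ becomes full, or the dummy step if it never does. Define
$$
\phi(z,j)=
\begin{cases}
i&\text{if $z$ reached load two at a step $i<j$ and its deadline is later than step $j$},\\
\min\{j,e(z)\}&\text{otherwise}.
\end{cases}
$$
In the absence of overload, the history of $z$ through step $\phi(z,j)$ determines what $z$ sends through step $j$.

Let $\Sigma$ be the smallest set of pairs that contains $(v,e(v))$ and satisfies two rules.

1. If $(u,j)\in\Sigma$ and $j>1$, then $(u,j-1)\in\Sigma$.
2. If $(u,j)\in\Sigma$, and $z$ is linked to $u$ before step $j$ or sends step $j$ to $u$, then $(z,\phi(z,j))\in\Sigma$.

Let $U$ be the set of nodes appearing in $\Sigma$. Call a collision *needed* if it has an endpoint $u$ with $(u,j)\in\Sigma$ for some $j$ later than the step at which $u$ reached load two.

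**Lemma 14 (Dependency Size).** *We have $|U|=O(|Z|+T(K\mu+\log n))$.*

*Proof.* A *strand* is a component of the graph of linked pairs restricted to nodes that are not full. Its nodes have degree at most two. Hence a strand contains at most two nodes of load at most one, and is linked to at most two full nodes.

Starting from a strand $C_{j_0}$ just before step $j_0$, define a *lineage* $C_{j_0},\ldots,C_1$ backward, where $C_j$ is a strand just before step $j$:

- If step $j$ has an attached component that meets $C_{j+1}$, let $C_j$ be the strand of its base.
- Otherwise, $C_{j+1}$ was already connected before step $j$, and $C_j$ is the strand containing it.

For $j\le j_0$, the lineage *absorbs* the attached component of step $j$ if its base lies in $C_j$. It *covers* $(u,j)$ if $u\in C_j$ or $u$ belongs to a component absorbed at step $j$ or later.

For each needed collision, and for step $e(v)$, start a lineage from the strand of each endpoint just before that step. If $e(v)$ is the dummy step, use the strand of $v$. We show that these lineages cover $\Sigma$, count them, and bound their size.

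**The lineages cover $\Sigma$.** They have three properties.

(i) If $(u,j)$ is covered, so is $(u,i)$ for every $i\le j$. Indeed, $C_{i+1}$ lies in the union of $C_i$ and the component absorbed at step $i$, if any.

(ii) If $(u,j)$ is covered, and just before step $j$ the node $z$ is linked to $u$ and is not full, then $(z,j)$ is covered. The two nodes lie in the same strand or in the same absorbed component.

(iii) If step $j$ is a probe between $u$ and $z$ that is not a collision, and $(u,j)$ is covered, then $(z,j)$ is covered. This is immediate if $u$ lies in a component absorbed later, or if the attached component of step $j$ is absorbed. Otherwise $u\in C_j$, the base is outside $C_j$, and $C_j$ lies in the attached component. The backward rule makes this impossible for $j<j_0$. For $j=j_0$, we started a lineage from both endpoints.

The pair $(v,e(v))$ is covered, and rule 1 preserves coverage by (i). For rule 2, put $i=\min\{j,e(z)\}$. Since $\phi(z,j)\le i$, it suffices to cover $(z,i)$, and $(u,i)$ is covered by (i).

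If $u$ and $z$ are linked before step $i$, apply (ii). Otherwise step $i$ is the probe that links them. If it is not a collision, apply (iii). If it is a collision, then either $u$ is its receiver, or $u$ is its sender and $i<j$. In both cases $u$ reached load two before step $j$. The collision is therefore needed, and a lineage starts from $z$ at step $i$.

**There are $O(K\mu+\log n)$ lineages.** At most three collisions involve $v$. Consider any other needed collision, and let $u$ be an endpoint that makes it needed. The pair of $u$ in $\Sigma$ with the largest index was added by rule 2, as $(u,\phi(u,j'))$ for some $(u',j')\in\Sigma$. This index is later than the step at which $u$ reached load two. So the second case in the definition of $\phi$ applies, and the deadline of $u$ is no later than step $j'$.

By Lemma 13(d) and (e), it remains to count the cases in which the collision occurs by step $j^*$ and the deadline of $u$ is later than step $j^*$. Then $j'>j^*$. There are two possibilities.

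- If $u$ is not full after step $j^*$, then $(u,j^*+1)\in\Sigma$, and $u$ is linked to the full receiver of the collision.
- If $u$ is full after step $j^*$, then $(u',j^*+1)\in\Sigma$, and $u'$ is already linked to $u$.

Either way, a full endpoint of the collision is linked, before step $j^*+1$, to a node $u''$ for which $(u'',j^*+1)$ is covered. By Lemma 13(c), $u''$ lies in no component absorbed at that step or later. It therefore lies in the strand $C_{j^*+1}$ of a lineage started after step $j^*$.

There are at most $2(K\mu+1)$ such lineages. Each of these strands is linked to at most two full nodes, and each full node is an endpoint of at most three collisions. So at most $12(K\mu+1)$ collisions remain.

**The lineages cover few nodes.** Call step $j<j_0$ a *growth step* of a lineage if it is a follow-up whose attached component meets $C_{j+1}$. We claim that in each round at most three growth steps have a sender outside $Z$.

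Follow the lineage forward from its strand $C^*$ just after the opening probes of the round. During the rest of the round, it gains nodes only from attached components of follow-ups. If such a component contains a node that sends a follow-up in this round, it is not small and so lies in $Z$. Hence every growth sender outside $Z$ belongs to $C^*$.

At most two of these growth steps are their sender's second message, since $C^*$ has at most two nodes of load at most one. If one is its sender's third message, the next strand lies entirely in the attached component. All later growth senders of the round then belong to $Z$. This proves the claim.

An opening probe adds only nodes from the block of its base. By forward induction, every node in a strand of the lineage therefore shares a block with the single node of $C_1$, with a node of $Z$, or with the receiver of a growth step. Nodes of $Z$ send at most $2|Z|$ follow-ups altogether. If there are $\Lambda$ lineages, the union $X$ of all their strands satisfies
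$$
|X|\le5\bigl(3|Z|+\Lambda(3T+1)\bigr).
$$
Each node of $X$ is the base of at most three probes. Each attached component lies in $Z$ or has at most five nodes. Thus $|U|\le16|X|+|Z|$, and the lemma follows. ∎

### A.3 Constructing the Certificate

Let $W$ be the union of the blocks that meet $U$. By Lemmas 13 and 14, $|W|\le w$ when $C$ is large enough. Let $\alpha$ copy from $x$ the seeds of $W$, all bits with an endpoint in $W$, and the ordering of each step $j$ whose sender $u$ has $(u,j)\in\Sigma$. This satisfies the first requirement for a certificate.

We exclude one more event. Call a bit $\xi_{z,u,t}$ *wasted* if it equals one but $z$ sends no opening probe to $u$ in round $t$. Condition only on the seeds and the steps of a 3-election, which determine $U$. Suppose that $|U|\le w$ and that there are fewer than $m$ probes.

A node that stays idle has all its outgoing bits equal to zero. There are at most $2m$ other nodes, and each of their bits in round $t$ is wasted with conditional probability at most $a_t$. To see this when $z$ sends an opening probe elsewhere in round $t$, condition also on the ordering of that probe. The bit is then either forced to zero or unconstrained.

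By (2) and (3), the expected number of wasted bits pointing into $U$ is $O(wm^2/n^2)=o(1)$. We may therefore assume that $x$ has none.

Let $y$ extend $\alpha$ and have neither an overload nor an intrusion. We claim that for every $(u,j)\in\Sigma$, the messages of $u$ through the stamp of step $j$ agree in $x$ and $y$, including their stamps, endpoints and contents. Step numbers always refer to $x$.

Suppose not. Let $\theta$ be the earliest stamp at which the claim fails, say for $(u,j)$. By rule 1, we may take $j$ to be the first step whose stamp is at least $\theta$. Let $z$ be the sender named in $\theta$.

If $(z,j)\in\Sigma$, then $z$ has the same earlier history, seed and bits in both outcomes. If it sends at $\theta$, then $\theta$ is the stamp of step $j$, and $d_\theta$ is assigned. So $z$ acts identically at $\theta$ in both outcomes, a contradiction. Thus $(z,j)\notin\Sigma$, and in particular $z\ne u$.

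Suppose that, in $x$, the node $z$ is linked to $u$ before step $j$ or sends step $j$ to $u$. Rule 2 gives $(z,\phi(z,j))\in\Sigma$, with $\phi(z,j)<j$. The history of $z$ through that step agrees in both outcomes. At that point, $z$ is either full or has load two with deadline later than step $j$. Neither outcome has an overload, so $z$ sends nothing at $\theta$ in either, again a contradiction.

In the remaining case, $z$ sends a probe to $u$ at $\theta$ in $y$ but not in $x$. If it is an opening probe, its bit is a wasted bit of $x$ pointing into $U$. If it is a follow-up, its ordering is unassigned because $(z,j)\notin\Sigma$, so it is an intrusion. Both are excluded, and the claim follows.

Apply the claim to $(v,e(v))$. After this step, $v$ is full or the execution has ended. Thus $v$ has the same complete view in $x$ and $y$, and is elected in $y$. Hence $(W,\alpha)$ is a certificate, which proves Lemma 11. ∎
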